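\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{nb}[theorem]{Note}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Too Weak to Cheat: Optimal Sparse Autoencoders\\ Recover Features in Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse autoencoders (SAEs) are used on the premise that the sparsest accurate code for an activation lists the features it contains. For wide dictionaries this premise is false in general, because an atom that merges two features makes the code sparser. We prove that it is nonetheless true for SAEs with a thresholded one-layer encoder, such as JumpReLU SAEs. We take independent features in superposition in $\RR^n$, of which $k\le n^{1-\gamma}$ are active on average. For every small enough constant $\ell_0$ penalty $\lambda$, the optimal loss over all such SAEs of a given polynomial size is $(\lambda+o(1))k$, and every near-minimiser is monosemantic: up to a vanishing fraction of errors, each active feature fires exactly one latent of its own and nothing else fires. We assume no weight tying, no incoherence of the learned dictionary, and no knowledge of the true width or sparsity. The conclusion fails with a stronger encoder, without superposition, and at superpolynomial width. So the weakness of the encoder and the interference between features, usually seen as obstacles, are together what make the features optimal.
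\end{abstract}

\section{Introduction}

Mechanistic interpretability aims to break the activations of a neural network into parts that can be understood one at a time. According to the \emph{superposition hypothesis} \cite{elhage}, an activation is a sparse combination of feature directions, of which there are many more than dimensions. \emph{Sparse autoencoders} (SAEs) try to find these features by optimising two quantities, reconstruction error and sparsity \cite{bricken,gao,jump}. The method rests on the hope that doing well at both forces the latents to be the features.

There are good reasons for doubt. Sparsity rewards latents that represent combinations of features \cite{till,leask}, and latents that absorb part of another feature \cite{absorption}. With an unrestricted encoder, a very wide dictionary can be optimal while giving each data point its own atom \cite{dorrell}. Trained SAEs can reconstruct well and recover few features \cite{korznikov,plascencia}. Budd et al.\ \cite{budd} found the optimal piecewise affine autoencoder for an $\ell_0$-penalised loss: it is a clustering followed by local PCA, and its code entries have no meaning across regions. They left open what is optimal when the regions share their decoding vectors, as in an SAE, in particular under the superposition hypothesis.

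Existing guarantees set aside the competition with wider and sparser codes that are only approximately accurate. Classical uniqueness theorems fix the width and sparsity at their true values \cite{hillar}. Cui et al.\ \cite{cui} prove uniqueness for tied weights and the true width, in the limit where at most one feature is active. Peng, Kleinberg and Garg \cite{peng} let the width vary. They require the learned dictionary to have a restricted isometry property, and once it is at least as wide as the true one their results concern exact reconstruction. Chen et al.\ \cite{chen} prove recovery for a particular training algorithm, which prescribes how often latents fire.

In this work we study the $\ell_0$-penalised loss itself, over all thresholded SAEs of polynomial size. We:
\begin{enumerate}[I.]
\item \emph{Certify}, bounding the failure of monosemanticity of any such SAE by a linear function of its sparsity and its reconstruction error. (Theorem~\ref{thm:main}, proof in Appendix~\ref{app:main})
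\item \emph{Solve}, finding the optimal loss under superposition and showing that all near-minimisers recover the features. (Theorems~\ref{thm:opt} and~\ref{thm:dir}, proofs in Appendix~\ref{app:main})
\item \emph{Explain}, showing that recovery needs each of a weak encoder, superposition, and a bound on the width. (Section~\ref{sec:why}, proofs in Appendix~\ref{app:sharp})
\end{enumerate}

\section{Optimal sparse autoencoders under superposition}\label{sec:main}

\subsection{A primer on superposition and threshold SAEs}

Fix $\gamma\in(0,1)$, $\beta\ge2$ and $\Lambda\ge1$. Constants depend only on these three numbers unless stated otherwise. Terms $o(\cdot)$ refer to $n\to\infty$, and are uniform over all data models and SAEs considered.

\begin{assumption}[Superposition]\label{ass}
The data are $x=As=\sum_{i=1}^m s_ia_i\in\RR^n$, where the \emph{features} $a_i$ are unit vectors. The $s_i$ are independent. Each is $0$ with probability $1-p$, and is otherwise drawn from a law $\nu$ on $[1,\Lambda]$. Writing $k:=pm$:
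\begin{enumerate}
\item $n^{1+\gamma}\le m\le n^\beta$ and $\log^7n\le k\le n^{1-\gamma}$.
\item $\frac m{2n}I\preceq AA^T\preceq\frac{2m}nI$.
\item $|\ip{a_i}{a_l}|\le1/\log^2n$ for $i\ne l$, and any $n/\log^2n$ or fewer columns of $A$ form a matrix of operator norm at most $\sqrt2$.
\end{enumerate}
\end{assumption}

Conditions 2 and 3 are standard frame and incoherence conditions. Independent uniformly random unit vectors satisfy them with probability $1-o(1)$.

\begin{definition}[Threshold SAEs]
A \emph{threshold SAE} of width $d$ has unit vectors $w_j\in\RR^n$, thresholds $t_j\in\RR$, atoms $g_j\in\RR^n$ and a bias $b\in\RR^n$. Its active set and output are
\[
S(x):=\{j\le d:\ip{w_j}x>t_j\},\qquad \hat x:=b+\sum_{j\in S(x)}z_j(x)g_j,
\]
where the $z_j$ are arbitrary measurable functions with $z_j(x)=0$ for $j\notin S(x)$. It has \emph{polynomial size} if $d\le n^\beta$ and $\|z_j(x)g_j\|\le n^\beta$ almost surely for all $j$. Its \emph{sparsity} and \emph{error} are
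\[
K:=\EE|S(x)|,\qquad \cE:=\EE\|x-\hat x\|^2.
\]
\end{definition}

\begin{nb}
ReLU SAEs and JumpReLU SAEs with non-negative thresholds \cite{jump} are threshold SAEs, with $w_j$ the normalised rows of $W_{\text{enc}}$, $g_j$ the columns of $W_{\text{dec}}$, and $K=\EE\|z\|_0$. So are Gated SAEs \cite{gated}, and BatchTopK SAEs \cite{batch} as used at inference. In the spline language of \cite{budd}, we require only that the regions come from a hyperplane arrangement, with one decoding vector per hyperplane.
\end{nb}

A wide SAE can divide one feature among several latents at no cost, so we measure recovery after grouping latents by feature.

\begin{definition}[Monosemanticity defect]
The \emph{label} $\pi(j)$ of latent $j$ is the first index $i$ maximising $\ip{w_j}{a_i}$. The \emph{defect} of the SAE is
\[
\Delta:=\EE\sum_{i=1}^m\Big|\,\#\{j\in S(x):\pi(j)=i\}-\mathbf 1\{s_i>0\}\Big|.
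\]
\end{definition}

So $\Delta$ counts missed features, latents that fire without their feature, and duplicate firings. If $\Delta=o(k)$, then for all but $o(m)$ features $i$, the event that some latent labelled $i$ fires detects feature $i$ with precision and recall $1-o(1)$.

\subsection{Sparsity and accuracy force monosemanticity}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, under Assumption~\ref{ass}, every threshold SAE of polynomial size satisfies
\begin{equation}\label{eq:main}
K+C\cE\ \ge\ k+\frac{\Delta}{C}-o(k).
\end{equation}
\end{theorem}

This says two things. An accurate SAE cannot be noticeably sparser than the true features, even with $m^{100}$ latents. And an accurate SAE that matches their sparsity must be monosemantic. Neither statement depends on how the SAE was obtained.

\subsection{Optimal SAEs recover the features}

Consider the population form of the loss used in \cite{jump,budd},
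\[
\cL_\lambda:=\cE+\lambda K.
\]

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass} hold, and fix $0<\lambda\le\lambda_0:=1/(2C)$. The infimum of $\cL_\lambda$ over threshold SAEs of polynomial size is $\lambda k+o(k)$. It is attained up to $o(k)$ by a JumpReLU SAE with $W_{\text{enc}}^T=W_{\text{dec}}=A$. Every threshold SAE of polynomial size satisfies
\[
\frac{\cE}2+\frac\lambda C\,\Delta\ \le\ \cL_\lambda-\lambda k+o(k).
\]
In particular, if its loss is within $o(k)$ of optimal, then $\cE=o(k)$ and $\Delta=o(k)$.
\end{theorem}

This identifies when the latents fire. The $\ell_0$ loss does not penalise large components that cancel between active atoms, so to identify the atoms too we add a bound on the usual norm-weighted $\ell_1$ size of the code.

\begin{theorem}\label{thm:dir}
Under Assumption~\ref{ass}, consider a sequence of threshold SAEs of polynomial size with $\cE=o(k)$, $K\le k+o(k)$ and $\EE\sum_j\|z_jg_j\|\le\EE\sum_is_i+o(k)$. Then
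\[
\EE\sum_{i=1}^m\Big\|\sum_{j:\,\pi(j)=i}z_jg_j-s_ia_i\Big\|=o(k).
\]
The JumpReLU SAE of Theorem~\ref{thm:opt} satisfies these hypotheses.
\end{theorem}

\begin{nb}
Add $\lambda'\,\EE\sum_j\|z_jg_j\|$ to $\cL_\lambda$, where $\lambda'\to0$ sufficiently slowly. By Theorem~\ref{thm:opt} and comparison with that JumpReLU SAE, any SAE within $o(\lambda'k)$ of the new optimum satisfies the hypotheses of Theorem~\ref{thm:dir}. It therefore recovers the directions and the coefficients of the features.
\end{nb}

\section{Why the features are optimal}\label{sec:why}

\subsection{Three ways to beat the true features}

Under any labelling, $\Delta\ge k-K$. So if some autoencoder in a class has $\cL_\lambda\le(1-c)\lambda k$, then every near-minimiser in that class has $\Delta\ge ck-o(k)$. This happens as soon as any one of three hypotheses is removed.

\begin{theorem}\label{thm:sharp}
Let all active coefficients equal $1$.
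\begin{enumerate}[i.]
\item \emph{A stronger encoder.} Under Assumption~\ref{ass}, there is an autoencoder with an unrestricted encoder and a linear decoder of width at most $m^2$ which has $\cE=o(1)$ and $K\le k/2+1$.
\item \emph{No superposition.} Let $m=n$ and $A=I$, and let $k\le n^{1-\gamma}$ divide $n$. There is a threshold SAE of width $O(n^2)$ with $\cE=0$ and $K=(1-\frac1{2e}+o(1))k$.
\item \emph{Greater width.} Under Assumption~\ref{ass}, for each fixed integer $r\ge2$ there is a threshold SAE of width at most $m^r$ with $\cE+K\le3k/\sqrt r+o(k)$.
\end{enumerate}
\end{theorem}

By (iii), $\lambda_0$ must tend to zero as $\beta$ grows, and no fixed penalty works at superpolynomial width. Polynomial width is thus exactly the range in which a constant penalty identifies the features.

\begin{nb}
A one-layer encoder cannot perform optimal sparse inference \cite{oneill}, which suggests replacing it by something stronger. However, Chanin and Garriga-Alonso \cite{synth} observed that matching-pursuit encoders can improve reconstruction without learning the true features, and suggested that this is why simple encoders are hard to beat. Theorems~\ref{thm:opt} and~\ref{thm:sharp}(i) prove a separation of this kind. With the same data, loss and width, the weak encoder recovers the features and the strong one does not.
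\end{nb}

\subsection{The mechanism}

Under superposition, every linear readout of $x$ carries interference of size about $\sqrt{k/n}$. A latent can respond noticeably to only about $n/k$ features, which we call \emph{heavy} for it. Since $m\gg n$, it is rare for any of them to be active. A latent can therefore detect a conjunction of features, but other features almost never switch it off. The construction in Theorem~\ref{thm:sharp}(ii) relies on exactly this switching off.

Now suppose that a feature is usually represented only through conjunctions with other active features. If there are many such conjunctions, the code is not sparse. If there are few, then deleting the partners one at a time leads to an input where the feature has no latent at all. Counting these deletions shows that such inputs are common (Lemma~\ref{lem:conj}).

It remains to show that a feature without a latent is not reconstructed. This takes work, because the other atoms can be large and can cancel one another. We hide a small random fraction of the active features and change the geometry of $\RR^n$ so that the atoms responding to different hidden features become nearly orthogonal. The error then splits over the features (Lemma~\ref{lem:own}).

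\section{Conclusions and limitations}

We have shown that, for independent features in superposition, the $\ell_0$-penalised SAE objective has the intended solution and essentially no other, at any polynomial width. This is not a property of sparse coding in general. It comes from the combination of a one-layer encoder with interference between features.

The result has several limitations. It describes SAEs of near-optimal loss, and does not show that training finds one. It is asymptotic, and the value of $\lambda_0$ given by our proof is very small. The features are independent and equally frequent, with active coefficients bounded away from zero; for hierarchical features, absorption \cite{absorption} can lower the loss. Finally, we do not cover per-input TopK, whose threshold moves with the input. The proof uses fixed thresholds in Lemma~\ref{lem:margin} and in the deletion argument, and we leave the TopK case open.

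\appendix

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

Besides Bernstein's inequality, we use three standard results. Write $\bar\Phi$ for the standard Gaussian tail.
\begin{itemize}
\item \emph{Moderate deviations} \cite{feller,cfs}. Let $\xi$ have variance $1$ and be a sum of independent centred variables bounded by $\varepsilon$. Then $\PP(\xi>y)/\bar\Phi(y)=1+O((1+y_+^3)\varepsilon)$ whenever $(1+y_+^3)\varepsilon$ is small enough. For $y<0$ this is the Berry--Esseen theorem.
\item \emph{Matrix Chernoff} \cite[Theorem 5.1.1]{tropp}. Let $Y$ be a sum of independent $n\times n$ matrices between $0$ and $\varepsilon I$, with $\EE Y\preceq\kappa I$. Then $\EE\|Y\|\le2\kappa+\varepsilon\log n$, and $\PP(\|Y\|\ge t)\le n(e\kappa/t)^{t/\varepsilon}$ for $t\ge\kappa$.
\item \emph{Self-bounding functions} \cite[Theorem 6.12]{blm}. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$th variable. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\log\EE e^{tZ}\le(e^t-1)\EE Z$.
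\end{itemize}

Fix a threshold SAE of polynomial size. If $K>2k$, then $\Delta\le K+k\le3(K-k)$, so \eqref{eq:main} holds for any $C\ge3$. We therefore assume $K\le2k$ in all the lemmas below, and take $n$ large.

\subsection{Heavy features and margins}

A \emph{mark} is a pair $u=(i,v)$ of a feature index and a value. We identify $s$ with its set of marks $\omega=\{(i,s_i):s_i>0\}$, and write $x(\omega)$, $S(\omega)$ and $\omega\pm u$ accordingly. Let $\mu:=\frac p{1-p}\sum_i\delta_i\otimes\nu$. Independence gives the Bernoulli form of Mecke's formula: for $f\ge0$,
\begin{equation}\label{eq:mecke}
\EE\sum_{u\in\omega}f(u,\omega-u)=\EE\int f(u,\omega)\,d\mu(u).
\end{equation}
Here, and whenever we add a mark to $\omega$, its feature is required to be absent from $\omega$.

We split the weights of each latent into large and small ones, as is usual for linear threshold functions (see e.g.\ \cite{servedio}). Define
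\[
\sigma:=\sqrt{k/n},\qquad h:=\sigma/\log^2n,\qquad H_j:=\{i:|\ip{w_j}{a_i}|>h\}.
\]
Since $2/h^2+1\le n/\log^2n$, Assumption~\ref{ass}(3) gives $|H_j|\le2/h^2$. The marks with feature in $H_j$ therefore have $\mu$-measure at most
\[
4p/h^2=4n\log^4n/m\le\varrho:=n^{-\gamma/2}.
\]
Let $Q_j(\omega)$ be the set of marks of $\omega$ with feature in $H_j$, and let $J:=\lceil10\beta/\gamma\rceil$. The probability that some $|Q_j|$ exceeds $J$ is at most $d\varrho^J\le n^{-4\beta}$. We will use $|Q_j|\le J$ only in counts that are always at most $n^{3\beta}$, so doing so costs $o(1)$ in expectation.

\begin{lemma}\label{lem:margin}
For each fixed $\eta\in(0,1)$,
\begin{align}
\sum_j\PP\big(|\ip{w_j}x-t_j|\le\Lambda h\big)&=o(k),\label{eq:thin}\\
\sum_j\PP\big(\ip{w_j}x>t_j-\eta\sigma\sqrt{\log n}\big)&=O\big(kn^{12\eta\sqrt\beta}\big).\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Condition on $(s_i)_{i\in H_j}$. Then $\ip{w_j}x-t_j=\sigma_j(\xi-y)$, where $y$ is fixed and $\xi$ is the standardised sum $\sum_{i\notin H_j}s_i\ip{w_j}{a_i}$. By Assumption~\ref{ass},
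\[
\sigma_j^2\ge p(1-p)\Big(\frac m{2n}-2\Big)\ge\frac{\sigma^2}4,
\]
so the summands of $\xi$ are bounded by $2\Lambda/\log^2n$. Put $y_*:=2\sqrt{\beta\log n}$. By moderate deviations, $\PP(\xi>y)=(1+o(1))\bar\Phi(y)$ uniformly for $y\le2y_*$. We claim that for all $y\in\RR$ and $0\le r\le y_*$,
\begin{equation}\label{eq:ratio}
\PP(\xi>y-r)\le(1+o(1))e^{3ry_*}\,\PP(\xi>y)+2n^{-2\beta}.
\end{equation}
If $y-r\ge y_*$, the last term suffices. Otherwise $y\le2y_*$, and we use that the Gaussian hazard rate at $t$ is at most $t_++1$.

For \eqref{eq:near}, take $r=2\eta\sqrt{\log n}$. For \eqref{eq:thin}, put $r_0:=2\Lambda/\log^2n$ and apply \eqref{eq:ratio} at $y+r_0$ with $r=3r_0$. This gives $\PP(|\xi-y|\le r_0)\le o(1)\PP(\xi>y)+2n^{-2\beta}$. In both cases, remove the conditioning and sum over $j$, using $K\le2k$ and $d\le n^\beta$.
\end{proof}

The \emph{latents of} a mark $u\in\omega$ are
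\[
N_u(\omega):=\{j\in S(\omega):u\in Q_j(\omega)\}.
\]
An active latent is \emph{private} if $|Q_j|=1$ and \emph{shared} if $|Q_j|\ge2$. Let $K_1$ and $K_2$ be the expected numbers of private and shared latents. Let $k_0$ be the expected number of marks with no latent, and $k_1$ the expected number with at least one private latent. Then $K\ge K_1+K_2$ and $K_1\ge k_1$.

\subsection{Conjunctions cannot replace features}

\begin{lemma}\label{lem:conj}
For each fixed $\varepsilon>0$ there is $C_\varepsilon$ such that $k-k_1\le C_\varepsilon k_0+\varepsilon K_2+o(k)$.
\end{lemma}

\begin{proof}
Call $u\in\omega$ \emph{stable} if every $j$ with $u\in Q_j(\omega)$ satisfies
\begin{enumerate}[(a)]
\item $|\ip{w_j}{x(\omega)}-t_j|>\Lambda h$, and
\item $j\notin S(\omega-u')$ for all $u'\in Q_j(\omega)\setminus\{u\}$.
\end{enumerate}
By \eqref{eq:thin}, the expected number of marks failing (a) is $o(k)$. By \eqref{eq:mecke} applied to $u'$, the expected number failing (b) is at most $\varrho\,\EE\sum_{j\in S}|Q_j|=o(k)$.

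A mark with feature outside $H_j$ changes $\ip{w_j}x$ by at most $\Lambda h$. So if $u$ is stable, then
\begin{equation}\label{eq:delete}
N_u(\omega-u')=N_u(\omega)\setminus N_{u'}(\omega)\qquad\text{for all }u'\in\omega\setminus\{u\}.
\end{equation}

Say that $u$ has \emph{type} $r$ if it has exactly $r$ latents, all of them shared. Let $\alpha_r$ be the expected number of marks of type $r$. Then
\begin{equation}\label{eq:types}
\alpha_0=k_0,\qquad\sum_r\alpha_r=k-k_1,\qquad\sum_rr\alpha_r\le JK_2+o(1).
\end{equation}
We will show that for fixed $r\ge1$ and $R\ge2$,
\begin{equation}\label{eq:rec}
\alpha_r\le R\sum_{l<r}\alpha_l+\frac{2J^2}RK_2+o(k).
\end{equation}

For $u$ of type $r$, take its latent $j$ of least index. The \emph{partner} of $u$ is the mark of $Q_j\setminus\{u\}$ with least feature index. For any $u\in\omega$, define
\[
U(\omega,u):=\{u':\text{in }\omega+u',\ u\text{ is stable, has type }r,\text{ and has partner }u'\}.
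\]
By \eqref{eq:mecke}, $\alpha_r=\EE\sum_{u\in\omega}\mu(U(\omega,u))+o(k)$. If $U(\omega,u)$ is non-empty, then $u$ has some type less than $r$ in $\omega$. Indeed, by \eqref{eq:delete}, deleting the partner removes at least one latent of $u$ and leaves $Q_j$ unchanged for the others. So the terms with $\mu(U)\le R$ contribute at most $R\sum_{l<r}\alpha_l$.

Now suppose $\mu(U)>R$. Let $u''\in U$, and let $j$ be the first latent common to $u$ and $u''$ in $\omega+u''$. By (a), $j$ stays active when we also add any $u'\in U$ with feature outside $H_j$. Hence the pairs $(u',u'')\in U^2$ with distinct features, for which $u$ and $u''$ have a common latent in $\omega+u'+u''$, have measure at least
\[
\mu(U)(\mu(U)-\varrho)\ge R\,\mu(U)/2.
\]
Sum over $u$, take expectations, and apply \eqref{eq:mecke} twice. We find that $\frac R2\,\EE\sum_u\mu(U)\mathbf 1\{\mu(U)>R\}$ is at most the expected number of triples $(u,u',u'')$ of distinct marks of $\omega$ such that
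\begin{itemize}
\item $u$ and $u''$ have a common latent in $\omega$, and
\item $u'$ is the partner of $u$ in $\omega-u''$.
\end{itemize}
The pair $(u,u'')$ determines $u'$, so this expectation is at most $J^2K_2+o(1)$. This proves \eqref{eq:rec}.

By induction on $r$, for every $\varepsilon>0$ we have $\sum_{l\le r}\alpha_l\le C_{r,\varepsilon}k_0+\varepsilon K_2+o(k)$. For the inductive step, take $R=2+4J^2/\varepsilon$ in \eqref{eq:rec} and use the hypothesis with $\varepsilon/(2R+2)$. Finally, \eqref{eq:types} gives $\sum_{l>r}\alpha_l\le\varepsilon K_2+o(1)$ for $r\ge J/\varepsilon$. Add the two bounds and halve $\varepsilon$.
\end{proof}

\subsection{Each feature is reconstructed by its own latents}

Write $P_F$ for the orthogonal projection onto a subspace $F$, and put
\[
\delta:=\gamma/20,\qquad\kappa:=n^{-10\delta}.
\]
The first lemma is a regularised version, for subspaces, of the normalisation of Tyler \cite{tyler} and Forster \cite{forster}.

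\begin{lemma}\label{lem:precondition}
Let $\mu'$ be a finite measure on marks, and let $F_u\subseteq\RR^n$ range over finitely many subspaces. There is a symmetric matrix $0\preceq T\preceq I$ with
\[
\int P_{TF_u}\,d\mu'\preceq\kappa I\qquad\text{and}\qquad\tr(I-T^2)\le\frac1\kappa\int\dim F_u\,d\mu'.
\]
\end{lemma}

\begin{proof}
Let the columns of $O_u$ be an orthonormal basis of $F_u$. For $\varepsilon>0$, the function
\[
\tr M-\log\det M+\frac1\kappa\int\log\det(\varepsilon I+O_u^TMO_u)\,d\mu'
\]
attains its minimum over $M\succ0$, since the last term is bounded below. Write the minimiser as $T_\varepsilon^2$ with $T_\varepsilon\succ0$, and put $\varphi_\varepsilon(t):=t/(t+\varepsilon)$. Setting the gradient to zero and multiplying on both sides by $T_\varepsilon$ gives
\[
\int\varphi_\varepsilon(T_\varepsilon P_{F_u}T_\varepsilon)\,d\mu'=\kappa(I-T_\varepsilon^2).
\]
So $T_\varepsilon\preceq I$, and $T_\varepsilon$ satisfies the trace bound. Let $T$ be a limit point as $\varepsilon\to0$. Since $\varphi_{\varepsilon'}\le\varphi_\varepsilon$ for $\varepsilon\le\varepsilon'$, we get $\int\varphi_{\varepsilon'}(TP_{F_u}T)\,d\mu'\preceq\kappa I$ for all $\varepsilon'>0$. As $\varepsilon'\to0$, the integrand tends to $P_{TF_u}$.
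\end{proof}

The conditions obtained in this proof are closed in $T$ and the weights of the subspaces, so $T$ can be chosen measurably in those weights.

\begin{lemma}\label{lem:separate}
Let $B$ be a random set of marks, at most one per feature and independent across features, whose intensity $\mu'$ has total mass at most $k$. Let $V$ and $E_u$ be fixed subspaces, with $P_u:=P_{E_u}$, such that
\[
\int P_u\,d\mu'\preceq\kappa I\qquad\text{and}\qquad\dim V+\int\dim E_u\,d\mu'\le kn^\delta.
\]
Let $\tilde g_1,\dots,\tilde g_d$ be fixed vectors, with $d\le n^\beta$. With probability $1-o(1)$, for all $X\subseteq\{1,\dots,d\}$, all $y\in V+\spn\{\tilde g_j:j\in X\}$ and all $f_u\in E_u$ with $\|f_u\|\le n^{3\beta}$,
\[
\sum_{u\in B}\min(1,\|f_u\|^2)\le O\Big(\big\|y+\sum_{u\in B}f_u\big\|^2+|X|\Big)+o(k).
\]
\end{lemma}

\begin{proof}
Put $L:=1/\delta$. By the Chebyshev, Markov and matrix Chernoff inequalities, with probability $1-o(1)$,
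\begin{equation}\label{eq:typical}
|B|\le2k,\qquad\sum_{u\in B}\dim E_u\le kn^{2\delta},\qquad\Big\|\sum_{u\in B}P_u\Big\|\le L.
\end{equation}
By the first bound, we need only consider $|X|\le2k$.

\emph{Step 1: a fixed subspace.} Let $Y$ be a subspace with $\dim Y\le kn^{3\delta}$. Put $\eta^2:=n^{-\delta}/k$ and
\[
Z:=\max_{y\in Y,\ \|y\|\le1}\ \sum_{u\in B}\min\big(1,\|P_uy\|^2/\eta^2\big).
\]
Since $\int\tr(P_YP_u)\,d\mu'\le\kappa\dim Y$, the marks with $\|P_YP_uP_Y\|>n^{-3\delta}$ have intensity at most $kn^{-4\delta}$. Apply matrix Chernoff to the sum of $P_YP_uP_Y$ over the other marks. This gives
\[
\EE Z\le kn^{-4\delta}+\eta^{-2}(2\kappa+n^{-3\delta}\log n)\le kn^{-\delta}.
\]
Deleting a mark lowers $Z$ by at most its term at the maximiser, so $Z$ is self-bounding. Hence $\EE n^{\delta Z}\le e^k$, and
\begin{equation}\label{eq:ld}
\PP(Z\ge t)\le e^kn^{-\delta t}.
\end{equation}

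\emph{Step 2: a union bound.} For $R\subseteq B$, define
\[
Y(R,X):=V+\spn\{\tilde g_j:j\in X\}+\sum_{u\in R}E_u,\qquad
t_X:=\frac{(\beta+1)(|X|+1)+2k/\log n}\delta.
\]
Under \eqref{eq:typical}, $\dim Y(R,X)\le kn^{3\delta}$. Fix $X$ and a set $I$ of features. Condition on all the features of $I$ appearing in $B$, and on their marks $R$. If the dimension bound holds, then \eqref{eq:ld} applies to $Y(R,X)$ and $B\setminus R$. The probabilities that $I$ appears sum, over all $I$, to $\EE2^{|B|}\le e^k$. Moreover $\sum_Xe^{2k}n^{-\delta t_X}=o(1)$. So with probability $1-o(1)$, for all $R\subseteq B$, $|X|\le2k$ and $y'\in Y(R,X)$,
\begin{equation}\label{eq:few}
\#\{u\in B\setminus R:\|P_uy'\|>\eta\|y'\|\}\le t_X.
\end{equation}

\emph{Step 3: removing the large terms.} Assume \eqref{eq:typical} and \eqref{eq:few}. Put $e:=y+\sum_{u\in B}f_u$ and $\Psi(R):=\sum_{u\in B\setminus R}\|f_u\|^2$. We claim that each $R\subseteq B$ can be enlarged by at most $5t_X$ marks to a set $R'$ with
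\begin{equation}\label{eq:contract}
\Psi(R')\le3L\|e\|^2+n^{-\delta/2}\Psi(R).
\end{equation}

Put $a:=\sqrt{L\Psi(R)}$. By \eqref{eq:typical}, the sum of the $f_u$ over any subset of $B\setminus R$ has norm at most $a$. So $y_1:=y+\sum_{u\in R}f_u$ has norm at most $\|e\|+a$. By \eqref{eq:few}, $\|P_uy_1\|\le\eta(\|e\|+a)$ for all but $t_X$ marks $u\in B\setminus R$.

Next, let $D$ be a uniformly random subset of $B\setminus R$, and let
\[
q_u:=\PP\Big(\big\|P_u\sum_{u'\in D}f_{u'}\big\|>\eta a\ \Big|\ u\notin D\Big).
\]
By \eqref{eq:few} applied to $D$, we have $\sum_uq_u\le2t_X$. So $q_u<1/2$ for all but $4t_X$ marks. Given $u\notin D$, the set $D$ and its complement in $B\setminus(R\cup\{u\})$ have the same law. If $q_u<1/2$, there is therefore a choice of $D$ for which both sums have projection at most $\eta a$. Adding them gives
\[
\Big\|P_u\sum_{u'\in B\setminus(R\cup\{u\})}f_{u'}\Big\|\le2\eta a.
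\]

Add the exceptional marks to $R$ to form $R'$. For $u\in B\setminus R'$, applying $P_u$ to the definition of $e$ gives $\|f_u\|\le\|P_ue\|+\eta(\|e\|+3a)$. Squaring and summing,
\[
\Psi(R')\le2L\|e\|^2+4n^{-\delta}(\|e\|+3a)^2,
\]
which implies \eqref{eq:contract}.

Start from $\Psi(\emptyset)\le n^{7\beta}$ and iterate \eqref{eq:contract} $\lceil14\beta/\delta\rceil$ times. We obtain $R$ with $|R|=O(t_X)=O(|X|)+o(k)$ and $\Psi(R)\le6L\|e\|^2+1$. The sum to be bounded is at most $|R|+\Psi(R)$.
\end{proof}

We now return to the SAE. Put each mark of $\omega$ into a set $B$ independently with probability $\theta$, and let $\omega_0:=\omega\setminus B$. Let $\theta_0:=(\delta/(192\beta\Lambda))^2$.

\begin{lemma}\label{lem:own}
There is a constant $C_0$ with the following property. For each fixed $\theta\in(0,\theta_0]$ there is a symmetric matrix $0\preceq T\preceq I$, depending on $(\omega_0,B)$ only through $\omega_0$, such that
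\begin{align}
\EE\sum_{(i,v)\in B}\|a_i-Ta_i\|^2&=o(k),\label{eq:keep}\\
\EE\sum_{u=(i,v)\in B}\min\Big(1,\Big\|T\Big(va_i-\sum_{j\in N_u}z_jg_j\Big)\Big\|^2\Big)&\le C_0(\cE+\theta^2K_2)+o(k).\label{eq:own}
\end{align}
\end{lemma}

\begin{proof}
Given $\omega_0$, each feature absent from $\omega_0$ appears in $B$ independently, with probability $\theta p/(1-p+\theta p)\le p$. Let $\mu'$ be the conditional intensity of $B$.

We first use $\omega_0$ to list the latents that can be active. Put
\[
\ell_j:=\sum_{(i,v)\in B,\ i\notin H_j}v\ip{w_j}{a_i},\qquad\zeta:=4\Lambda\sigma\sqrt{\beta\theta\log n}.
\]
Unconditionally, $\ell_j$ has independent summands bounded by $\Lambda h$, and variance at most $2\theta\Lambda^2\sigma^2$. By Bernstein's inequality, with probability at least $1-n^{-2\beta}$,
\begin{equation}\label{eq:light}
|\ell_j-\EE\ell_j|\le\zeta\qquad\text{for all }j.
\end{equation}
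Let $c_j:=\ip{w_j}{x(\omega_0)}+\EE\ell_j+\zeta-t_j$, and define
\[
G_0:=\{j:c_j>0\},\qquad G_{(i,v)}:=\{j:i\in H_j,\ c_j+v\ip{w_j}{a_i}>0\}.
\]
Call $j$ \emph{listed} if either $Q_j\cap B=\emptyset$ and $j\in G_0$, or $Q_j\cap B=\{u\}$ and $j\in G_u$. Under \eqref{eq:light}, every active latent with $|Q_j\cap B|\le1$ is listed, and every listed latent has $\ip{w_j}x>t_j-2\zeta$.

Given $\omega_0$, the probability that $j$ is listed is at least $(1-\varrho)(\mathbf 1\{j\in G_0\}+\mu'\{u:j\in G_u\})$. So \eqref{eq:near} and the choice of $\theta_0$ give
\[
\EE\Big[|G_0|+\int|G_u|\,d\mu'\Big]=O\big(kn^{96\beta\Lambda\sqrt\theta}\big)=O(kn^{\delta/2}).
\]
By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:dim}
2+|G_0|+\int(1+|G_u|)\,d\mu'\le kn^\delta.
\end{equation}

If \eqref{eq:dim} fails, set $T=I$. Otherwise take $T$ from Lemma~\ref{lem:precondition}, applied to the subspaces $F_u:=\spn(\{a_i\}\cup\{g_j:j\in G_u\})$ for $u=(i,v)$. In both cases $\tr(I-T)^2\le\tr(I-T^2)\le kn^{11\delta}=o(n)$. By Assumption~\ref{ass}(2), the left side of \eqref{eq:keep} is at most $(2k/n)\,\EE\tr(I-T)^2=o(k)$.

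For \eqref{eq:own}, condition on an $\omega_0$ satisfying \eqref{eq:dim}. Apply Lemma~\ref{lem:separate} with $E_u:=TF_u$, $\tilde g_j:=Tg_j$ and
\[
V:=T\spn(\{x(\omega_0),b\}\cup\{g_j:j\in G_0\}).
\]
In its conclusion, take
\[
X:=\{j\in S(\omega):|Q_j\cap B|\ge2\},\qquad f_u:=T\Big(va_i-\sum_{j\in N_u\setminus X}z_jg_j\Big).
\]
Then $\|f_u\|\le n^{3\beta}$. Under \eqref{eq:light} we have $f_u\in E_u$, and $T(x-\hat x)=y+\sum_{u\in B}f_u$ for some $y\in V+\spn\{\tilde g_j:j\in X\}$. So with probability $1-o(1)$,
\[
\sum_{u\in B}\min(1,\|f_u\|^2)\le O(\|x-\hat x\|^2+|X|)+o(k),
\]
where the implied constant does not depend on $\theta$. The exceptional event contributes $o(k)$ in expectation, because $\EE|B|^2=O(k^2)$. Finally, at most $J|X|$ marks have a latent in $X$, and $\EE|X|\le\theta^2J^2K_2+o(1)$. This gives \eqref{eq:own}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
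\emph{Step 1: counting latents.} Call $u=(i,v)\in B$ \emph{faithful} if its norms in \eqref{eq:keep} and \eqref{eq:own} are both at most $1/10$. Since $v\ge1$, the feature $a_i$ then lies within $1/5$ of $\spn\{Tg_j:j\in N_u\}$. In particular $N_u\ne\emptyset$. By Lemma~\ref{lem:own},
\begin{equation}\label{eq:unfaithful}
\theta k_0\le\EE\#\{u\in B\text{ not faithful}\}\le100C_0(\cE+\theta^2K_2)+o(k).
\end{equation}
Use Lemma~\ref{lem:conj} with $\varepsilon=1/4$, and then fix $\theta\le\theta_0$ with $100C_0C_{1/4}\theta\le1/4$. For a constant $C_1$ this gives
\begin{equation}\label{eq:k1}
k-k_1\le C_1\cE+K_2/2+o(k).
\end{equation}
Define $\Gamma:=(K_1-k_1)+K_2/2+\cE$, a sum of non-negative terms. Since $K\ge K_1+K_2$, \eqref{eq:k1} implies
\begin{equation}\label{eq:Gamma}
\Gamma\le K-k+(C_1+1)\cE+o(k).
\end{equation}
Call a quantity \emph{small} if it is at most $O(\Gamma)+o(k)$. By \eqref{eq:k1}, $k-k_1$ is small.

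A \emph{link} is a pair $(u,j)$ with $j\in N_u$. It is \emph{exclusive} if $N_u=\{j\}$ and $Q_j=\{u\}$. The expected number of links is at most $K_1+JK_2+o(1)$. A mark with a private latent gives an exclusive link, unless it also has a second private latent or a shared one. So the expected number of exclusive links is at least $k_1-(K_1-k_1)-JK_2-o(1)$. This falls short of $k$ by a small amount, and the expected number of non-exclusive links is small.

\emph{Step 2: checking labels.} A link $((i,v),j)$ is \emph{mislabelled} if $\pi(j)\ne i$. A link with $u\in B$ is \emph{good} if it is exclusive and $u$ is faithful, and is \emph{bad} otherwise. By Step 1 and \eqref{eq:unfaithful}, the expected number of bad links is small.

Fix $\omega_0$, $B$ and $j$. Let $U_j^+$ be the set of marks $u$ for which $(u,j)$ is a good link once $u$ is added to $B$. Define $U_j^-$ in the same way for bad links. As in \eqref{eq:mecke}, sums over $u\in B$ correspond to integrals against $\theta\mu$. So the expected numbers of good and bad links are $\theta\,\EE\sum_j\mu(U_j^+)$ and $\theta\,\EE\sum_j\mu(U_j^-)$.

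The feature of each mark in $U_j^+$ lies within $1/5$ of the line spanned by $Tg_j$, and $T$ does not depend on the added mark. Two unit vectors this close to one line have inner product at least $23/25$ in absolute value. By Assumption~\ref{ass}(3), all marks in $U_j^+$ therefore have the same feature $i$.

Suppose that $U_j^+\ne\emptyset$ and $i\ne\pi(j)$. If $j\in S(\omega)$, we use $\mu(U_j^+)\le\varrho$. If $j\notin S(\omega)$, then adding $a_i$ switches $j$ on, so
\[
\ip{w_j}{a_{\pi(j)}}\ge\ip{w_j}{a_i}>h.
\]
Thus $\pi(j)\in H_j$, and by exclusivity $\pi(j)$ is absent from $\omega$. For each $(i,v)\in U_j^+$, adding $(\pi(j),v)$ instead also switches $j$ on. The resulting link cannot be good, since its feature is not $i$. Hence $\mu(U_j^+)\le\mu(U_j^-)$.

The expected number of good mislabelled links is therefore at most $\varrho K$ plus the expected number of bad links, which is small. Being exclusive and being mislabelled depend only on $\omega$, and each mark lies in $B$ with the constant probability $\theta$. So the expected number of all exclusive mislabelled links is small. Let $\cP$ be the set of exclusive, correctly labelled links. We have shown that
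\begin{equation}\label{eq:matching}
\EE|\cP|\ge k-O(\Gamma)-o(k).
\end{equation}

\emph{Step 3: conclusion.} The set $\cP$ matches active features to active latents carrying their labels. Each unmatched active feature or latent adds at most $1$ to the defect. So
\[
\Delta\le K+k-2\,\EE|\cP|\le K-k+O(\Gamma)+o(k).
\]
Together with \eqref{eq:Gamma} and $\Gamma\ge0$, this gives $\Delta\le C(K-k+C\cE)+o(k)$ for a large enough constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $\lambda\le1/(2C)$, Theorem~\ref{thm:main} gives
\[
\cL_\lambda\ge\cE/2+\lambda(K+C\cE)\ge\cE/2+\lambda k+\lambda\Delta/C-o(k).
\]
For the upper bound, take the JumpReLU SAE with threshold $1/2$, $W_{\text{enc}}^T=W_{\text{dec}}=A$, $b_{\text{enc}}=-A^T\EE x$ and $b_{\text{dec}}=0$. Its $i$th pre-activation is
\begin{equation}\label{eq:pre}
\ip{a_i}{x-\EE x}=s_i+\xi_i,\qquad\xi_i:=-\EE s_i+\sum_{l\ne i}\ip{a_i}{a_l}(s_l-\EE s_l).
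\end{equation}
This is bounded by $\Lambda(1+m/\log^2n)\le n^\beta$, so the SAE has polynomial size. The variable $\xi_i$ is independent of $s_i$, and $\EE\xi_i^2=O(k/n)$.

By Bernstein's inequality, for each fixed $c>0$, with probability $1-n^{-\Omega(\log n)}$ we have $|\xi_i|<c$ for all $i$, and $\big||\omega|-k\big|\le k/\log n$. Take $c=1/2$. On this event $S$ is the support of $s$, and $\|x-\hat x\|^2\le2\sum_{i:s_i>0}\xi_i^2$. Off this event all quantities are polynomially bounded. Hence $K=k+o(1)$, $\cE=o(k)$ and $\EE\sum_i\|z_ia_i\|=\EE\sum_is_i+o(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
The last sentence of the theorem was just proved. For the rest, \eqref{eq:Gamma} gives $\Gamma=o(k)$. So the right side of \eqref{eq:own} is $o(k)$, and $\EE|\cP|\ge k-o(k)$ by \eqref{eq:matching}.

Fix $\varepsilon\in(0,1)$ and write $y_j:=z_jg_j$. Consider a link $((i,v),j)\in\cP$ whose mark is in $B$ and whose norms in \eqref{eq:keep} and \eqref{eq:own} are at most $\varepsilon$. Then
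\begin{equation}\label{eq:align}
\ip{y_j}{a_i}=\ip{Ty_j}{a_i}+\ip{y_j}{a_i-Ta_i}\ge v-\varepsilon(\Lambda+1+\|y_j\|).
\end{equation}
The inequality between the two ends of \eqref{eq:align} depends only on $\omega$. So the set $\cP'$ of links in $\cP$ satisfying it has $\EE|\cP'|\ge k-o(k)$. Sum \eqref{eq:align} over $\cP'$ and compare with the bound on $\EE\sum_j\|y_j\|$. Each of
\[
\EE\sum_{j\text{ not in }\cP'}\|y_j\|,\qquad\EE\sum_{\cP'}\big(\|y_j\|-\ip{y_j}{a_i}\big),\qquad\EE\sum_{\cP'}\big|\ip{y_j}{a_i}-v\big|
\]
is then $O(\varepsilon k)+o(k)$. The component of $y_j$ orthogonal to $a_i$ has squared norm at most $2\|y_j\|(\|y_j\|-\ip{y_j}{a_i})$. By Cauchy--Schwarz, the quantity in the theorem is $O(\sqrt\varepsilon\,k)+o(k)$. Since $\varepsilon$ was arbitrary, it is $o(k)$.
\end{proof}

\section{Proofs in Section~\ref{sec:why}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
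(i) Use the atoms $a_i$ and $a_i+a_l$ for $i<l$. The encoder finds the support of $s$ by thresholding \eqref{eq:pre}, and splits it into pairs with at most one feature left over. It gives the corresponding atoms the value $1$. With probability $1-n^{-\Omega(\log n)}$, this reconstructs $x$ exactly from $\lceil|\omega|/2\rceil$ atoms.

(ii) Split the coordinates into $k$ blocks of size $n/k$. In a given block, let $c$ be the number of active features, which is a linear function of $x$. For indices $i\ne l$ in that block, use the following latents, each taking the value $1$ when active.
\begin{center}
\begin{tabular}{lll}
Atom & Active when & Meaning\\ \hline
$a_i$ & $2s_i-c>1/2$ & only $i$ is active\\
$a_i+a_l$ & $2s_i+2s_l-c>3/2$ & only $i$ and $l$ are active\\
$a_i$ & $ns_i+c>n+5/2$ & $i$ is active and $c\ge3$
\end{tabular}
\end{center}
The reconstruction is exact. A block uses $c$ latents, except that it uses one when $c=2$. Finally, $\EE c=1$ and $\PP(c=2)\to1/(2e)$.

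(iii) Draw $d:=\lfloor kp^{-r}/\sqrt r\rfloor\le m^r$ independent uniformly random $r$-subsets $I_j$ of the features. Latent $j$ has atom $r^{-1/2}\sum_{i\in I_j}a_i$, and takes the value $1$ when $\sum_{i\in I_j}\ip{a_i}{x-\EE x}>r-1/2$.

Use the event in the proof of Theorem~\ref{thm:opt}, with $c=1/(2r)$; its complement again contributes $o(1)$. On this event, $j$ is active exactly when all the features in $I_j$ are active. So $K\le k/\sqrt r+o(1)$. Given such an $\omega$, the number $n_i$ of active latents containing an active feature $i$ is binomial over the choice of the $I_j$, with mean
\[
d\binom{|\omega|-1}{r-1}\Big/\binom mr=(1+o(1))\sqrt r.
\]
By Assumption~\ref{ass}(3), $\|x-\hat x\|^2\le2\sum_{i:s_i=1}(n_i/\sqrt r-1)^2$. Averaging over the $I_j$ gives $\cE\le2k/\sqrt r+o(k)$, and some choice does at least this well.
\end{proof}

\begin{nb}
The constructions in (ii) and (iii) can be realised by JumpReLU SAEs with arbitrarily small extra error. Use threshold $1$ and pre-activations $1+\varepsilon(\ip{w_j}x-t_j)$, and let $\varepsilon\to0$.
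\end{nb}

\end{document}
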